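\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\mle}{\hat{\theta}_n}

\begin{document}

\begin{abstract}
We consider the maximum likelihood estimator in the Pearson Type VII location model, which contains the Cauchy model.
We find the exact large-sample asymptotics of its density at every point, however far from the true value.
The power of $n$ in the prefactor is determined by competing global maxima of a tilted expected log-likelihood.
The probability of an error larger than $r$ is asymptotic to $C(r)n^{-1/2}e^{-nJ(r)}$ for small $r$, but to $C(r)n^{-1}e^{-nJ(r)}$ for large $r$, where the usual saddlepoint formula fails.
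For each sample size $n\ge3$ we also find the exact order of the tail, and hence which moments are finite.
\end{abstract}

\title[Sharp deviations of the Pearson Type VII location estimator]{Sharp large deviations at every distance for the maximum likelihood estimator of the Pearson Type VII location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Pearson Type VII distribution, Cauchy distribution, maximum likelihood estimator, sharp large deviations, Bahadur efficiency, tail index}
\subjclass[2020]{Primary 62F12; Secondary 60F10}
\maketitle

\section{Introduction}

The Pearson Type VII location family is a standard example of a smooth model whose likelihood can have several local maxima; see Reeds \cite{Reeds} for the Cauchy case.
Bai and Fu \cite{BaiFu} proved that the global maximizer is Bahadur efficient in the Cauchy model.
Okamura \cite{Okamura} extended this to the whole family, along with strong consistency, other limit theorems and a polynomial tail bound.
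Barnes and Dytso \cite{BD} have since obtained sub-Gaussian bounds and entropic limit theorems for a class of models containing this one, with a bounded parameter set.

The efficiency theorem \cite[Theorem 1.4 (i)]{Okamura} describes the logarithm of the probability of an error larger than $r$, when first $n\to\infty$ and then $r\to0$.
For fixed $r$, two kinds of general results are available.
Large deviation principles for $M$-estimators give a variational formula on the logarithmic scale; see Arcones \cite{Arcones}, and also Fu \cite{Fu} and Kester and Kallenberg \cite{KK}.
Saddlepoint methods give the prefactor as well; see Field and Hampel \cite{FH}, Skovgaard \cite{Skovgaard}, and Jensen and Wood \cite{JW}.
These methods count local maxima, so for a multimodal likelihood they apply to the global maximizer only near the true value.

In this paper we obtain sharp asymptotics for the global maximizer with no restriction on the distance.
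At large distances both the exponent and the power of $n$ turn out to differ from those of the saddlepoint formula.

Our setting is as follows. Fix $m>1/2$ and put
\[ \rho(x)\coloneqq\log(1+x^2),\qquad f(x)\coloneqq c_me^{-m\rho(x)},\qquad \nu(dx)\coloneqq f(x)\,dx, \]
where $c_m$ makes $\nu$ a probability measure. The Cauchy distribution is the case $m=1$.
Let $X_1,X_2,\dots$ be independent with density $f(x-\theta)$, and let $\mle$ be a measurable global minimizer of
\[ S_n(s)\coloneqq\sum_{i=1}^n\rho(X_i-s),\qquad s\in\R. \]
For $n\ge3$, the error $\mle-\theta$ has a continuous even density $p_n$ (Lemma \ref{lem:density}).

Let $\mathcal M_t$ be the set of probability measures $Q$ on $\R$ such that $\int(\rho(x-s)-\rho(x-t))\,Q(dx)\ge0$ for all $s\in\R$.
Writing $K(\cdot|\cdot)$ for the Kullback--Leibler divergence, define
\[ J(t)\coloneqq\inf_{Q\in\mathcal M_t}K(Q|\nu),\qquad B(t)\coloneqq\int_\R\sqrt{f(x)f(x-t)}\,dx. \]
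The set $\mathcal M_t$ is defined by a continuum of constraints. Our first result shows that only finitely many of them bind.

\begin{Thm}[Rate function]\label{thm:rate}
For each $t\in\R$, the infimum $J(t)$ is attained at a unique measure $Q_t$. The function
\[ \Phi_t(s)\coloneqq\int_\R(\rho(x-s)-\rho(x-t))\,Q_t(dx) \]
has finitely many zeros $s_1,\dots,s_k$ other than $t$, where $k\ge0$. There are unique $\lambda\in\R$ and $\kappa,\mu_1,\dots,\mu_k\ge0$ such that
\[ \log\frac{dQ_t}{d\nu}(x)=J(t)+\lambda\rho'(x-t)+\kappa\rho''(x-t)+\sum_{j=1}^k\mu_j\bigl(\rho(x-s_j)-\rho(x-t)\bigr), \]
and $\kappa\Phi_t''(t)=0$. Moreover, $J$ is even and of class $C^1$, $J'(t)=-m\Phi_t'(0)$, and $J(t)\ge-\log B(t)$.
\end{Thm}

The measure $Q_t$ is an $I$-projection in the sense of Csisz\'ar \cite{Csiszar}, and we construct it by convex duality.
We call $s_1,\dots,s_k$ the \emph{rivals} of $t$.
Let $\eta(t)\coloneqq\eta_0+\eta_1+\dots+\eta_k$, where for $1\le j\le k$
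\[
\eta_j\coloneqq\begin{cases}0,&\mu_j=0,\\ 1/2,&\mu_j>0,\ \Phi_t''(s_j)>0,\\ 3/4,&\mu_j>0,\ \Phi_t''(s_j)=0,\end{cases}
\qquad
\eta_0\coloneqq\begin{cases}0,&\Phi_t''(t)>0,\\ 1/2,&\Phi_t''(t)=0,\ \kappa=0,\\ 3/2,&\kappa>0,\ \Phi_t^{(4)}(t)>0,\\ 7/4,&\kappa>0,\ \Phi_t^{(4)}(t)=0.\end{cases}
\]
If all the minima are nondegenerate and all $\mu_j$ are positive, then $\eta(t)=k/2$.
Our main result needs no such assumption.

\begin{Thm}[Sharp large deviations]\label{thm:main}
For every $m>1/2$ and every $t\in\R$, there is $A(t)\in(0,\infty)$ such that
\[ p_n(t)\sim A(t)\,n^{1/2-\eta(t)}e^{-nJ(t)},\qquad n\to\infty. \]
The constant $A(t)$ is the Gaussian integral \eqref{eq:A}.
\end{Thm}

The proof starts from the change of measure of Bahadur and Ranga Rao \cite{BR}.
For random walks in $\R^d$, it is known that the power of $n$ depends on the shape of the target set at its dominating point; see Ney \cite{Ney} and Iltis \cite{Iltis}.
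Here the event involves the whole function $S_n$, and the main task is to reduce it to finitely many coordinates.

Integrating the density gives the following.

\begin{Thm}[Deviation probabilities]\label{thm:tail}
For every $r>0$,
\[ \lim_{n\to\infty}\frac1n\log P\bigl(|\mle-\theta|>r\bigr)=-\min_{t\ge r}J(t). \]
If $J'(r)>0$ and $J(t)>J(r)$ for all $t>r$, then
\begin{equation}\label{eq:tail}
P\bigl(|\mle-\theta|>r\bigr)\sim\frac{2A(r)}{J'(r)}\,n^{-1/2-\eta(r)}e^{-nJ(r)},\qquad n\to\infty.
\end{equation}
\end{Thm}

Next we identify the rivals at small and at large distances. In particular, rivals do occur for every $m$.

\begin{Thm}[Change of regime]\label{thm:regime}
There are $0<r_{m,1}<r_{m,2}<\infty$ with the following properties, where $C(r)\coloneqq2A(r)/J'(r)$.

\noindent\textup{(i)} If $0<r\le r_{m,1}$, then $r$ has no rival, $J'(r)>0$, and
\[ P\bigl(|\mle-\theta|>r\bigr)\sim C(r)\,n^{-1/2}e^{-nJ(r)},\qquad n\to\infty. \]
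In this range $J(r)=-\log\min_{\lambda\in\R}\int e^{\lambda\rho'(x-r)}\nu(dx)$, and
\[ J(r)=\frac{m(2m-1)}{2(m+1)}\,r^2+O(r^4),\qquad r\to0. \]
\textup{(ii)} If $r\ge r_{m,2}$, then $r$ has exactly one rival, $J'(r)>0$, and
\[ P\bigl(|\mle-\theta|>r\bigr)\sim C(r)\,n^{-1}e^{-nJ(r)},\qquad n\to\infty. \]
As $r\to\infty$, the rival tends to $0$ and $J(r)=-\log B(r)+o(1)$. In particular,
\[ J(r)=\min\{m,2m-1\}\log r-\mathbf 1_{\{m=1\}}\log\log r+O(1). \]
\end{Thm}

Part (i) is the classical saddlepoint regime, and it contains \cite[Theorems 1.1 and 1.4 (i)]{Okamura}.
Part (ii) lies outside that regime.
We do not determine $\eta$ between $r_{m,1}$ and $r_{m,2}$, nor whether $J$ is increasing there.
Theorem \ref{thm:main} and the first assertion of Theorem \ref{thm:tail} hold in that range regardless.

Finally we fix $n$ and let $r\to\infty$. We write $a\asymp b$ if $a/b$ stays between two positive constants.

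\begin{Thm}[Tail for a fixed sample size]\label{thm:fixed}
Let $n\ge3$. Then
\[ P\bigl(|\mle-\theta|>r\bigr)\asymp r^{-\alpha_{m,n}}(\log r)^{\beta_{m,n}},\qquad r\to\infty, \]
where
\[ (\alpha_{m,n},\beta_{m,n})\coloneqq\begin{cases}
((2m-1)(n-1),\ 0),&1/2<m<1,\\
(n-1,\ n-3),&m=1,\\
(mn-1,\ 0),&m>1,\ n\text{ even},\\
(m(n+1)-2,\ (n-3)/2),&m>1,\ n\text{ odd}.\end{cases} \]
In particular, for $p>0$, $E[|\mle-\theta|^p]<\infty$ if and only if $p<\alpha_{m,n}$.
\end{Thm}

General bounds on the tails of equivariant estimators for fixed $n$ go back to Jure\v{c}kov\'a \cite{Jureckova}.
For the present estimator, \cite[Theorem 1.5]{Okamura} gives an upper bound for sufficiently large $n$.
In the Cauchy case that bound is $r^{-15n/64}$, while the true order is $r^{1-n}(\log r)^{n-3}$.

Sections \ref{sec:rate}--\ref{sec:fixed} prove the five theorems in order.
From now on $\theta=0$ and $\jb{x}\coloneqq(1+x^2)^{1/2}$.
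The letters $c$ and $C$ denote positive constants which may change from line to line.
They may depend on $m$, also on $t$ in Sections \ref{sec:rate} and \ref{sec:main}, and also on $n$ in Section \ref{sec:fixed}.

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

The constraint indexed by $s$ degenerates as $s\to t$ and is unbounded as $|s|\to\infty$.
We therefore normalize it (Lemma \ref{lem:g}).
We then give a sufficient condition for optimality (Lemma \ref{lem:verify}) and find a measure satisfying it by solving the dual problem (Lemma \ref{lem:dual}).

Three elementary facts will be used repeatedly.
First, all derivatives of $\rho$ of positive order are bounded, and
\begin{equation}\label{eq:basic}
|\rho'|\le1,\qquad|\rho''|\le2,\qquad|\rho(x+y)-\rho(x)|\le\rho(y)+\log2.
\end{equation}
Second, the rational function $\rho^{(l+1)}(\cdot-a)$ has poles only at $a\pm i$, of order exactly $l+1$. Hence
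\begin{equation}\label{eq:indep}
\text{$1$ and $\rho^{(l)}(\cdot-a)$, $l\ge0$, $a\in\R$, are linearly independent.}
\end{equation}
Third, for $a>0$, the reflection argument of \cite[Lemma 2.5]{Okamura} shows that
\begin{equation}\label{eq:H}
H_a(u)\coloneqq\int_\R\rho'(u-x)\jb{x}^{-a}dx=\int_0^\infty\rho'(y)\bigl(\jb{u-y}^{-a}-\jb{u+y}^{-a}\bigr)dy
\end{equation}
has the sign of $u$. Integration by parts gives $H_a'(0)=\frac a2\int\rho'(x)^2\jb{x}^{-a}dx>0$.

Fix $t$. Put $g(x,t)\coloneqq\rho''(x-t)/2$ and
\[ g(x,s)\coloneqq\frac{\rho(x-s)-\rho(x-t)+\frac12\rho'(s-t)\rho'(x-t)}{\rho(s-t)},\qquad s\ne t. \]
For a probability measure $Q$, let $\gamma_Q(s)\coloneqq\int g(x,s)\,Q(dx)$.

\begin{Lem}\label{lem:g}
The functions $g$ and $\partial_xg$ are bounded on $\R^2$, uniformly in $t$. Each $\partial_s^lg$ is bounded for $x\in\R$ and $s$ in a compact set.
As $|s|\to\infty$, $g(x,s)\to1$ locally uniformly in $x$.
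Every $\gamma_Q$ is real analytic and tends to $1$ at $\pm\infty$.
\end{Lem}

\begin{proof}
The function $g$ depends only on $x-t$ and $u=s-t$.
Its numerator and the $x$-derivative of its numerator are holomorphic in the strip $|\operatorname{Im}u|<1/2$ and locally bounded there, uniformly in $x$.
Both vanish to second order at $u=0$, and the only zero of $\rho(u)$ in the strip is a double zero at $0$.
This gives the analyticity and the bounds on compact sets.
The bounds for $|u|\ge1$ follow from \eqref{eq:basic}.
The limit of $g$ is immediate, and that of $\gamma_Q$ follows by bounded convergence.
\end{proof}

Differentiating the defining inequality of $\mathcal M_t$ at $s=t$, we see that
\begin{equation}\label{eq:M}
Q\in\mathcal M_t\iff\int\rho'(x-t)\,Q(dx)=0\ \text{ and }\ \gamma_Q\ge0.
\end{equation}
Let $\nu_t(dx)\coloneqq f(x-t)\,dx$. Then $\gamma_{\nu_t}(t+u)=c_m\rho(u)^{-1}\int_0^uH_{2m}$.
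This function of $u$ is continuous, positive also at $u=0$, and tends to $1$ at infinity. So there is $\gamma_*>0$, independent of $t$, with
\begin{equation}\label{eq:slater}
\gamma_{\nu_t}\ge\gamma_*\quad\text{on }\R.
\end{equation}

\begin{Lem}\label{lem:verify}
Suppose that $Q\in\mathcal M_t$ satisfies
\begin{equation}\label{eq:tilt}
\log\frac{dQ}{d\nu}(x)=j_0+\lambda_0\rho'(x-t)+\int g(x,s)\,\zeta(ds),
\end{equation}
where $j_0,\lambda_0\in\R$ and $\zeta$ is a finite nonnegative measure carried by the zeros of $\gamma_Q$.
Then $J(t)=K(Q|\nu)=j_0$, and
\begin{equation}\label{eq:pyth}
K(\widetilde Q|\nu)\ge K(\widetilde Q|Q)+J(t),\qquad\widetilde Q\in\mathcal M_t.
\end{equation}
In particular, $Q$ is the unique minimizer.
\end{Lem}

\begin{proof}
The right side of \eqref{eq:tilt} is bounded. So \eqref{eq:M} gives $K(\widetilde Q|\nu)=K(\widetilde Q|Q)+j_0+\int\gamma_{\widetilde Q}\,d\zeta$ for $\widetilde Q\in\mathcal M_t$.
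The last integral is nonnegative, and it vanishes for $\widetilde Q=Q$.
\end{proof}

\begin{Lem}\label{lem:dual}
There exists a measure $Q$ satisfying the assumptions of Lemma \ref{lem:verify}.
\end{Lem}

\begin{proof}
For $\lambda\in\R$ and a finite nonnegative measure $\zeta$ on $\R$, let
\[ \Lambda(\lambda,\zeta)\coloneqq\log\int\exp\Bigl(\lambda\rho'(x-t)+\int g(x,s)\,\zeta(ds)\Bigr)\nu(dx). \]
Jensen's inequality under $\nu_t$ and \eqref{eq:slater} give $\Lambda\ge\gamma_*\zeta(\R)-K(\nu_t|\nu)$.
Thus $\zeta(\R)$ is bounded along a minimizing sequence.
So is $\lambda$, because $g$ is bounded and $\rho'$ takes both signs.
Pass to a subsequence along which $\lambda\to\lambda_0$ and the measures converge weakly on $[-\infty,\infty]$ to some $\bar\zeta$.
Let $\zeta$ be the restriction of $\bar\zeta$ to $\R$.
By Lemma \ref{lem:g} and bounded convergence, $\inf\Lambda=\Lambda(\lambda_0,\zeta)+\bar\zeta(\{\pm\infty\})$.
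Hence $(\lambda_0,\zeta)$ is a minimizer.

Define $Q$ by \eqref{eq:tilt} with $j_0=-\Lambda(\lambda_0,\zeta)$.
Varying $\lambda$ gives $\int\rho'(x-t)\,Q(dx)=0$.
Adding a small point mass at $s$ to $\zeta$ gives $\gamma_Q(s)\ge0$.
Multiplying $\zeta$ by a factor near $1$ gives $\int\gamma_Q\,d\zeta=0$.
\end{proof}

Thus $Q_t$ exists and is unique, and
\begin{equation}\label{eq:Phi}
\Phi_t(s)=\rho(s-t)\,\gamma_{Q_t}(s).
\end{equation}
By Lemma \ref{lem:g}, $\gamma_{Q_t}$ has finitely many zeros. They are the rivals, together with $t$ if $\Phi_t''(t)=0$.
So \eqref{eq:tilt} has the form stated in the theorem, with
\begin{equation}\label{eq:mult}
\mu_j=\zeta(\{s_j\})/\rho(s_j-t),\qquad\kappa=\zeta(\{t\})/2.
\end{equation}
The coefficients are unique by \eqref{eq:indep}, and $J$ is even by symmetry.
If $\bar Q$ has density $\sqrt{f(x)f(x-t)}/B(t)$, then
\[ 0\le K(Q_t|\bar Q)=J(t)+\log B(t)-\tfrac m2\Phi_t(0)\le J(t)+\log B(t). \]

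It remains to differentiate $J$.
Translation by $u$ maps $\mathcal M_t$ onto $\mathcal M_{t+u}$ and adds $m\int(\rho(x+u)-\rho(x))\,Q(dx)$ to $K(Q|\nu)$.
Hence $|J(t+u)-J(t)|\le m|u|$. With $a(t)\coloneqq m\int\rho'\,dQ_t=-m\Phi_t'(0)$, we also get
\[ u\,a(t+u)-mu^2\le J(t+u)-J(t)\le u\,a(t)+mu^2. \]
If $\widetilde Q$ is the translate of $Q_{t+u}$ by $-u$, then \eqref{eq:pyth} gives $K(\widetilde Q|Q_t)\le2m|u|$.
By Pinsker's inequality, $a$ is continuous. Therefore $J'=a$, and Theorem \ref{thm:rate} is proved.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

By Lemma \ref{lem:density}, it is enough to compute the probability that $\mle$ falls in a window of length $n^{-2}$.
Lemma \ref{lem:window} expresses this event through the score at $t$ and the positivity of a random function $G$.
Under $Q_t$, positivity is in doubt only near finitely many points (Lemma \ref{lem:good}), and near each of them it is decided by three Taylor coefficients (Lemma \ref{lem:sandwich}).
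A local limit theorem for these coefficients (Lemma \ref{lem:llt}) then gives the result.

The density formula in the next proof is the classical decomposition of a location sample into an equivariant estimator and a configuration \cite{Fisher}.

\begin{Lem}\label{lem:density}
Let $n\ge3$. The minimizer of $S_n$ is almost surely unique, and it has an even positive density $p_n\in C^1(\R)$.
Moreover, $|(\log p_n)'|\le mn$, and $\log p_n(t)+mnt^2$ is convex.
\end{Lem}

\begin{proof}
The function $x\mapsto\min_s\sum_i\rho(x_i-s)$ is Lipschitz on $\R^n$, so it is differentiable almost everywhere.
At such a point its gradient equals $(\rho'(x_i-s))_i$ for every minimizer $s$.
If $s\ne s'$ are both minimizers, then $\rho'(x_i-s)=\rho'(x_i-s')$, that is, $(x_i-s)(x_i-s')=1$ for all $i$.
This is impossible if three of the $x_i$ are distinct.

So $\mle$ is almost everywhere equivariant under translations and under $x\mapsto-x$.
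Writing $x_i=a_i+u$ with $a_1=0$, and substituting $t=u+\mle(a)$, we obtain the density
\[ p_n(t)=\int_{\R^{n-1}}\prod_{i=1}^nf\bigl(a_i-\mle(a)+t\bigr)\,da_2\cdots da_n. \]
By \eqref{eq:basic}, the logarithmic derivative of the integrand in $t$ is bounded by $mn$, and the integrand times $e^{mnt^2}$ is log-convex.
The first property shows that $p_n$ is finite everywhere and of class $C^1$. Both properties are preserved by integration.
\end{proof}

Fix $t$, and write $Q=Q_t$ and $\gamma=\gamma_Q$.
Let $z_1,\dots,z_d$ be the zeros of $\gamma$, and let $\zeta_j\coloneqq\zeta(\{z_j\})$, with $\zeta$ as in \eqref{eq:tilt}.
We call $z_j$ \emph{active} if $\zeta_j>0$, and \emph{flat} if $\gamma''(z_j)=0$. Put
\[ h\coloneqq n^{-2},\qquad\mathcal A_n\coloneqq\{t\le\mle\le t+h\},\]
\[ U\coloneqq\sum_{i=1}^n\rho'(X_i-t),\qquad G(s)\coloneqq\sum_{i=1}^ng(X_i,s). \]

\begin{Lem}\label{lem:window}
There is a constant $C$ such that the following hold for every sample.

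\noindent\textup{(i)} On $\mathcal A_n$, we have $\inf G\ge-C/n$ and $-C/n\le U/(2h)\le G(t)+C/n$.

\noindent\textup{(ii)} If $\inf G>C/n$ and $0\le U/(2h)\le G(t)-C/n$, then $\mathcal A_n$ occurs.
\end{Lem}

\begin{proof}
For $0\le v\le h$, define $U^v$ and $G^v$ from the sample $(X_i-v)_i$.
By Lemma \ref{lem:g} and Taylor's formula,
\[ \sup|G^v-G|=O(1/n),\qquad\frac{U^v}{2h}=\frac U{2h}-\frac vhG(t)+O(1/n). \]
Also $S_n(s+v)-S_n(t+v)=\rho(s-t)G^v(s)-\frac12\rho'(s-t)U^v$.
If $\mle=t+v$, then $U^v=0$ and hence $G^v\ge0$, which gives (i).
Under the assumptions of (ii), $U^0\ge0\ge U^h$, so $U^v=0$ for some $v\in[0,h]$.
Since $G^v>0$, the point $t+v$ is the unique minimizer of $S_n$.
\end{proof}

Let $P_Q$ and $E_Q$ refer to a sample from $Q$.
On $\mathcal A_n$ we have $U=O(1/n)$. So Lemma \ref{lem:density} and \eqref{eq:tilt} yield
\begin{equation}\label{eq:change}
h\,p_n(t)\sim P(\mathcal A_n)\sim e^{-nJ(t)}E_Q\Bigl[e^{-\sum_j\zeta_jG(z_j)}\mathbf 1_{\mathcal A_n}\Bigr].
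\end{equation}
By Lemma \ref{lem:window} (i), the random variable in the expectation is bounded uniformly in $n$.
For $1\le j\le d$ and $l=0,1,2$, let
\[ \xi_{j,l}\coloneqq\frac{G^{(l)}(z_j)-n\gamma^{(l)}(z_j)}{l!},\qquad V_n\coloneqq n^{-1/2}\bigl(U,(\xi_{j,l})_{j,l}\bigr)\in\R^{1+3d}. \]
Note that $\xi_{j,0}=G(z_j)$.

\begin{Lem}\label{lem:llt}
Under $P_Q$, the vector $V_n$ has a density $\varphi_n$ for large $n$.
There is a nondegenerate centered normal density $\varphi$ such that $\sup_v(1+|v|)^N|\varphi_n(v)-\varphi(v)|\to0$ for every $N$.
\end{Lem}

\begin{proof}
By \cite[Theorem 19.2]{BhR}, this conclusion holds for normalized sums of centered i.i.d.\ vectors which have all moments, a nonsingular covariance matrix, and a characteristic function in $L^p$ for some $p<\infty$.
Here the summand is a bounded centered vector $\mathbf v(X_i)$.

For a unit vector $e$, we have $(e\cdot\mathbf v)'=P_e/R$. Here $R$ is a fixed polynomial without real zeros, and the polynomial $P_e$ depends linearly on $e$.
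Let $D\ge1$ bound their degrees.
The highest derivative of $\rho(\cdot-z_j)$ occurring in $\partial_s^lg(\cdot,z_j)$ has order exactly $l$ if $z_j\ne t$, and exactly $l+2$ if $z_j=t$. All terms not centered at $z_j$ are centered at $t$.
By \eqref{eq:indep}, it follows that $P_e\ne0$.
So the covariance matrix is nonsingular, and by compactness $\max_{[-1,1]}|P_e|\ge c$ uniformly in $e$.

Let $\tau,T\ge1$. Remez's inequality says that $\max_I|P_e|\le(4|I|/|F|)^D\sup_F|P_e|$ for a measurable subset $F$ of an interval $I$.
Hence the part of $[-T,T]$ where $|P_e/R|\le\tau^{-1/2}$ has length at most $CT^2\tau^{-1/(2D)}$.
The rest of $[-T,T]$ is a union of a bounded number of intervals on which $P_e/R$ is monotone and has modulus at least $\tau^{-1/2}$.
The Lebesgue density $q$ of $Q$ satisfies $q\le Cf$ and $|q'|\le Cq$.
Integrating by parts on each of these intervals, we get
\[ \Bigl|\int e^{i\tau e\cdot\mathbf v(x)}q(x)\,dx\Bigr|\le C\bigl(T^{1-2m}+T^2\tau^{-1/(2D)}+\tau^{-1/2}\bigr). \]
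With $T=\tau^{1/(8D)}$, the right side decays like a negative power of $\tau$.
So the characteristic function belongs to some $L^p$.
\end{proof}

\begin{Lem}\label{lem:good}
There is $R_0>1+\max\{|t|,|z_1|,\dots,|z_d|\}$ such that the event $\mathcal B_n$ on which
\begin{align*}
&|G^{(l)}(s)-n\gamma^{(l)}(s)|\le\sqrt n\log n&&\text{for }|s|\le R_0,\ 0\le l\le3,\\
&G(s)\ge n/4&&\text{for }|s|\ge R_0
\end{align*}
satisfies $P_Q(\mathcal B_n^c)=O(n^{-N})$ for every $N$.
\end{Lem}

\begin{proof}
Choose $\epsilon>0$ with $(1-2\epsilon)/2-2\epsilon\sup|g|\ge1/4$, and $T$ with $Q(|x|>T)\le\epsilon$.
Choose $R_0$ so large that $g(x,s)\ge1/2$ for $|x|\le T$ and $|s|\ge R_0$.
The second condition holds unless more than $2\epsilon n$ observations lie outside $[-T,T]$, which has exponentially small probability.
For the first condition, apply Hoeffding's inequality on a grid of mesh $1/n$, and use the bound on $\partial_s^{l+1}g$ between grid points.
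The probability of failure is at most $Cn\exp(-c(\log n)^2)$.
\end{proof}

We now rescale the coordinates of $V_n$.
For each $j$ we define $y_j=(y_{j,0},y_{j,1},y_{j,2})$ and, for real $\epsilon$ near $0$, a function $M_j^\epsilon$ of $(y_{j,1},y_{j,2})$ with values in $[0,\infty]$.
\begin{itemize}
\item If $z_j$ is not active, let $y_j\coloneqq n^{-1/2}(\xi_{j,0},\xi_{j,1},\xi_{j,2})$ and $M_j^\epsilon\coloneqq0$.
\item If $z_j$ is active and not flat, let $y_j\coloneqq(\xi_{j,0},n^{-1/2}\xi_{j,1},n^{-1/2}\xi_{j,2})$ and
\[ M_j^\epsilon\coloneqq-\inf_{w\in\R}\bigl\{y_{j,1}w+(\gamma''(z_j)/2+\epsilon)w^2\bigr\}. \]
\item If $z_j$ is active and flat, let $y_j\coloneqq(\xi_{j,0},n^{-1/4}\xi_{j,1},n^{-1/2}\xi_{j,2})$ and
\[ M_j^\epsilon\coloneqq-\inf_{w\in\R}\bigl\{y_{j,1}w+(y_{j,2}+\epsilon)w^2+(b_j+\epsilon)^+w^4\bigr\}, \]
where $b_j\coloneqq\gamma^{(4)}(z_j)/24\ge0$.
\end{itemize}
Let $\sigma_n$ be $n$, $\sqrt n$ or $1$ according as $t$ is not a zero of $\gamma$, an inactive zero, or an active zero.
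Let $y_*\coloneqq U/(2h\sigma_n)$ and $y\coloneqq(y_*,y_1,\dots,y_d)$.
Put $\omega(y)\coloneqq\gamma(t)$ if $\gamma(t)>0$, and $\omega(y)\coloneqq y_{j,0}$ if $t=z_j$.
Finally, define a subset of $\R^{1+3d}$, independent of $n$, by
\[ \mathcal E_\epsilon\coloneqq\bigl\{y:\ -\epsilon\le y_*\le\omega(y)+\epsilon,\ \ y_{j,0}\ge M_j^\epsilon-\epsilon\ \text{ for all }j\bigr\}. \]

\begin{Lem}\label{lem:sandwich}
For each small $\epsilon>0$ and all large $n$,
\[ \{y\in\mathcal E_{-\epsilon}\}\cap\mathcal B_n\subset\mathcal A_n\cap\mathcal B_n\subset\{y\in\mathcal E_\epsilon\}. \]
\end{Lem}

\begin{proof}
All estimates below are uniform on $\mathcal B_n$. Let $\delta_n\coloneqq(\log n)^{-2}$.
The zeros of $\gamma$ have finite order, so for large $n$ we have $G>1$ outside the intervals $[z_j-\delta_n,z_j+\delta_n]$. Let
\[ D_j\coloneqq G(z_j)-\min_{|v|\le\delta_n}G(z_j+v)\ge0. \]
If $p\ge2$ is the order of the zero $z_j$, then $G(z_j+v)-G(z_j)\ge cn|v|^p-|v|\sqrt n\log n$ for $|v|\le\delta_n$.
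The right side is negative only if $|v|^{p-1}\le Cn^{-1/2}\log n$. Hence
\begin{equation}\label{eq:D1}
D_j=o(\sqrt n).
\end{equation}

For an active zero we need more precision. For $|v|\le\delta_n$, Taylor's formula gives
\[ \bigl|G(z_j+v)-G(z_j)-n\gamma(z_j+v)-\xi_{j,1}v-\xi_{j,2}v^2\bigr|\le\frac{\sqrt n\,v^2}{\log n}. \]
Substitute $v=n^{-1/2}w$ if $z_j$ is not flat, and $v=n^{-1/4}w$ if it is flat.
In the first case use $\xi_{j,2}=o(n)$. In the second use $(b_j-\epsilon)^+v^4\le\gamma(z_j+v)\le(b_j+\epsilon)v^4$.
In both cases $G(z_j+v)-G(z_j)$ lies between the polynomials in $w$ which define $M_j^{-\epsilon}$ and $M_j^\epsilon$.
The upper polynomial attains its minimum at a point $w=O(\log n)$ in the first case, and $w=O(n^{1/12}\log n)$ in the second.
Such a point corresponds to $|v|\le\delta_n$. Therefore
\begin{equation}\label{eq:D2}
M_j^\epsilon\le D_j\le M_j^{-\epsilon}.
\end{equation}
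Also $G(t)/\sigma_n=\omega(y)+o(1)$.
The two inclusions now follow from Lemma \ref{lem:window}, using \eqref{eq:D1} at the inactive zeros and \eqref{eq:D2} at the active ones.
\end{proof}

We have $V_n=\Theta_ny$ for a diagonal matrix $\Theta_n$.
Its entry is $2h\sigma_nn^{-1/2}$ for $y_*$, is $n^{-1/2}$ for $y_{j,0}$ when $z_j$ is active, and is $n^{-1/4}$ for $y_{j,1}$ when $z_j$ is active and flat.
All other diagonal entries are $1$.
Thus $\Theta_n$ converges to a coordinate projection $\Theta$.
By \eqref{eq:Phi}, a rival $s_j$ is flat exactly when $\Phi_t''(s_j)=0$, and a zero at $t$ is flat exactly when $\Phi_t^{(4)}(t)=0$.
Together with \eqref{eq:mult}, this gives $\det\Theta_n=2h\,n^{1/2-\eta(t)}$. Hence
\begin{equation}\label{eq:integral}
E_Q\Bigl[e^{-\sum_j\zeta_jG(z_j)}\mathbf 1_{\{y\in\mathcal E_{\pm\epsilon}\}}\Bigr]
=2h\,n^{1/2-\eta(t)}\int_{\mathcal E_{\pm\epsilon}}e^{-\sum_j\zeta_jy_{j,0}}\varphi_n(\Theta_ny)\,dy.
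\end{equation}

By Lemma \ref{lem:llt}, $\varphi_n(\Theta_ny)\to\varphi(\Theta y)$ and $\varphi_n(\Theta_ny)\le C_N(1+|\Theta y|)^{-N}$ for every $N$.
On $\mathcal E_\epsilon$, the coordinate $y_*$ ranges over an interval of length at most $|\omega(y)|+2\epsilon$, and $y_{j,0}\ge-\epsilon$ for all $j$.
At an active flat zero, the choices $w=\pm1$ also give $|y_{j,1}|\le y_{j,0}+|y_{j,2}|+C$.
So the integral of $e^{-\sum_j\zeta_jy_{j,0}}\mathbf 1_{\mathcal E_\epsilon}$ over the coordinates annihilated by $\Theta$ grows at most polynomially in $|\Theta y|$.
The sets $\mathcal E_\epsilon$ increase with $\epsilon$, so dominated convergence applies in \eqref{eq:integral}, first as $n\to\infty$ and then as $\epsilon\to0$.
For the second limit, note that $M_j^{\pm\epsilon}\to M_j^0$ in $[0,\infty]$ whenever $y_{j,2}\ne0$. Hence $\mathbf 1_{\mathcal E_{\pm\epsilon}}\to\mathbf 1_{\mathcal E_0}$ almost everywhere.

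By Lemma \ref{lem:good}, the event $\mathcal B_n^c$ contributes $O(n^{-N})$, for every $N$, to the expectations in \eqref{eq:change} and \eqref{eq:integral}.
Lemma \ref{lem:sandwich} therefore gives $p_n(t)\,n^{\eta(t)-1/2}e^{nJ(t)}\to A(t)$, where
\begin{equation}\label{eq:A}
A(t)\coloneqq2\int_{\mathcal E_0}e^{-\sum_j\zeta_jy_{j,0}}\varphi(\Theta y)\,dy<\infty.
\end{equation}
This is positive because $\mathcal E_0$ has nonempty interior. Theorem \ref{thm:main} is proved.

\begin{Rem}
If $d=0$, then $A(t)=\Phi_t''(t)\bigl(2\pi\int\rho'(x-t)^2Q_t(dx)\bigr)^{-1/2}$. This is the saddlepoint constant of \cite{FH}.
\end{Rem}

\section{Proof of Theorem \ref{thm:tail}}\label{sec:tail}

Theorem \ref{thm:main} is a pointwise statement, and $\eta$ is not continuous.
The uniformity needed for integration comes from the convexity in Lemma \ref{lem:density}.
The far tail is removed by a Hellinger bound, in the manner of Ibragimov and Has'minskii \cite{IH}.

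If $|\mle-t|\le1/n$, then $S_n(t)\le S_n(0)+1$.
Since $E[\exp(\frac m2(S_n(0)-S_n(t)))]=B(t)^n$, Markov's inequality and Lemma \ref{lem:density} give
\begin{equation}\label{eq:hell}
p_n(t)\le e^{2m}\,n\,B(t)^n,\qquad t\in\R,\ n\ge3.
\end{equation}
By symmetry, $B(t)=2c_m\int_{-\infty}^{t/2}\jb{x}^{-m}\jb{x-t}^{-m}dx$. Splitting this integral at $-t$, we find that as $t\to\infty$,
\begin{equation}\label{eq:B}
B(t)\asymp\begin{cases}t^{1-2m},&m<1,\\ t^{-1}\log t,&m=1,\\ t^{-m},&m>1.\end{cases}
\end{equation}
In particular some power of $B$ is integrable, and $J(t)\to\infty$.
By \eqref{eq:hell}, for all sufficiently large $T$,
\begin{equation}\label{eq:far}
\int_T^\infty p_n(t)\,dt=O\bigl(e^{-n(J(r)+1)}\bigr).
\end{equation}

Let $J_n\coloneqq-n^{-1}\log p_n$. By Theorem \ref{thm:main}, $J_n\to J$ pointwise.
The convergence is locally uniform because $|J_n'|\le m$.
With \eqref{eq:far} and the symmetry of $p_n$, this proves the first assertion.

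If differentiable convex functions on $\R$ converge pointwise to a differentiable function, then their derivatives converge locally uniformly \cite[Theorem 25.7]{Rock}.
Applied to $mt^2-J_n(t)$, this shows that $J_n'\to J'$ locally uniformly.
Under the assumptions of the second assertion, there is thus $\delta>0$ with $J_n'\ge J'(r)/2$ on $[r,r+\delta]$ for large $n$. By dominated convergence,
\[ \frac n{p_n(r)}\int_r^{r+\delta}p_n(t)\,dt=\int_0^{n\delta}e^{-n(J_n(r+u/n)-J_n(r))}du\to\frac1{J'(r)}. \]
By the first assertion, $\int_{r+\delta}^\infty p_n$ is exponentially smaller than $p_n(r)$.
Now \eqref{eq:tail} follows from Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:regime}}\label{sec:regime}

In both ranges we exhibit a measure to which Lemma \ref{lem:verify} applies.
For small $t$ it is the usual tilt by the score.
For large $t$ it is a perturbation of the normalized geometric mean of $f(x)$ and $f(x-t)$.
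Lemma \ref{lem:miranda} chooses the perturbation so that there are two critical points of equal height, and Lemma \ref{lem:global} shows that they are the only global minima.

We begin with (i). Let $\Lambda(\lambda,t)\coloneqq\log\int e^{\lambda\rho'(x-t)}\nu(dx)$ and $\sigma^2\coloneqq\int(\rho')^2d\nu$.
Then $\int\rho''d\nu=m\sigma^2$, and $m^2\sigma^2=m(2m-1)/(m+1)$ is the Fisher information \cite[Remark 3.5]{Okamura}.
The function $\Lambda$ is smooth, strictly convex in $\lambda$, and
\[ \Lambda(\lambda,t)=\tfrac12\sigma^2\lambda^2-m\sigma^2\lambda t+O(|\lambda|^3+|t|^3). \]
So near $t=0$ it has a smooth minimizer $\lambda(t)=mt+O(t^2)$.
Let $Q$ be the probability measure proportional to $e^{\lambda(t)\rho'(x-t)}\nu(dx)$.
Then $\int\rho'(x-t)\,Q(dx)=0$, and the total variation distance between $Q$ and $\nu_t$ tends to $0$ with $t$.
By Lemma \ref{lem:g} and \eqref{eq:slater}, $\gamma_Q\ge\gamma_*/2$ for small $t$.

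By Lemma \ref{lem:verify}, $Q=Q_t$. Thus there is no rival, $\eta(t)=0$, and $J(t)=-\Lambda(\lambda(t),t)$.
This function is smooth and even, so it equals $m^2\sigma^2t^2/2+O(t^4)$, and $J'(t)>0$ for small $t>0$.
Outside any neighborhood of $0$, $J\ge-\log B$ is bounded away from $0$.
Hence \eqref{eq:tail} applies for all small $r$, which proves (i).

We turn to (ii). Let $t$ be large and $L\coloneqq\log t$. For $(s,\lambda,b)\in[-1,1]^3$ put
\[ w(x)\coloneqq t^m\jb{x}^{-2m}\Bigl(\frac{\jb{x-s}}{\jb{x-t}}\Bigr)^{m+b/L}e^{\lambda\rho'(x-t)},\qquad W(u)\coloneqq\int_\R\rho(x-u)w(x)\,dx. \]
Let $w_0(x)\coloneqq t^m\jb{x}^{-m}\jb{x-t}^{-m}$ and $Y_s(x)\coloneqq\log(\jb{x-s}/\jb{x-t})$.
By \eqref{eq:basic}, $|Y_s|\le L+1$. Hence
\begin{equation}\label{eq:w}
|\log(w/w_0)|\le C(|s|+|\lambda|+|b|),\qquad w_0(x)\le C\min\{\jb{x},\jb{x-t}\}^{-m}.
\end{equation}
As $t\to\infty$, uniformly in $(s,\lambda,b)$ and for $u$ in compact sets,
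\begin{equation}\label{eq:Wlim}
\begin{aligned}
W'(u)&\to e^{-b}\int_\R\rho'(u-x)\jb{x}^{-2m}\jb{x-s}^m\,dx,\\
W'(t+u)&\to e^{b}\int_\R\rho'(u-x)\jb{x}^{-m}e^{\lambda\rho'(x)}\,dx,
\end{aligned}
\end{equation}
and the same holds for the derivatives in $u$.
Indeed, in the first limit the integrand is dominated by $C\jb{x}^{-1-m}$ on $x\le t/2$, and the rest is at most $C\int_{t/2}^\infty x^{-1}\jb{x-t}^{-m}dx\to0$.
The other limits are obtained in the same way.

\begin{Lem}\label{lem:miranda}
For all large $t$, one can choose $(s,\lambda,b)$, tending to $0$ as $t\to\infty$, such that $W'(s)=W'(t)=0$ and $W(s)=W(t)$.
\end{Lem}

\begin{proof}
The limit of $W'(s)$ in \eqref{eq:Wlim} has the sign of $s$, by the reflection used in \eqref{eq:H}.
The limit of $-W'(t)$ is $e^b\int\rho'(x)\sinh(\lambda\rho'(x))\jb{x}^{-m}dx$, which has the sign of $\lambda$.

Let $|s|,|\lambda|\le\delta$. Both $Y_s-Y_0$ and $w/(w_0e^{bY_0/L})-1$ are $O(\delta/\min\{\jb{x},\jb{x-t}\})$.
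Under $x\mapsto t-x$, the function $w_0$ is even and $Y_0$ is odd. So \eqref{eq:w} gives
\[ W(s)-W(t)=2\int Y_sw\,dx=2\int Y_0\sinh(bY_0/L)\,w_0\,dx+O(\delta L). \]
The last integrand has the sign of $b$, and the interval $|x|\le1$ contributes at least $c|b|L$ in modulus.
Hence there is a constant $C_0\ge1$, independent of $\delta\le1/C_0$, such that $W(s)-W(t)$ has the sign of $b$ when $|b|=C_0\delta$.

Thus, for fixed $\delta\le1/C_0$ and all large $t$, each component of the continuous map
\[ (s,\lambda,b)\mapsto\bigl(W'(s),\,-W'(t),\,W(s)-W(t)\bigr) \]
has opposite signs on the corresponding pair of faces of $[-\delta,\delta]^2\times[-C_0\delta,C_0\delta]$.
By the Poincar\'e--Miranda theorem, the map has a zero in this box. Since $\delta$ is arbitrarily small, the lemma follows.
\end{proof}

Fix this choice of $(s,\lambda,b)$. By \eqref{eq:w}, $w/w_0\to1$ uniformly on $\R$.

\begin{Lem}\label{lem:global}
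For all large $t$, the global minimizers of $W$ are exactly $s$ and $t$, and $W''$ is positive at both.
Moreover, $s$ is the only critical point of $W$ in $[-1,1]$.
\end{Lem}

\begin{proof}
By \eqref{eq:Wlim}, $W'(u)$ and $W'(t+u)$ converge to $H_m(u)$ in $C^1$ on compact sets.
So for each fixed $T\ge1$ and large $t$, the only critical points within distance $T$ of $\{0,t\}$ are $s$ and $t$, and $W''>0$ at both.

It remains to exclude a sequence $t\to\infty$ with global minimizers $u=u(t)$ whose distance from $\{0,t\}$ tends to infinity.
We will use only that $w/w_0\to1$ uniformly, and this property is invariant under $x\mapsto t-x$.
So we may assume that $u\le t/2$, $|u|\to\infty$ and $u/t\to\tau\in[-\infty,1/2]$.
We obtain a contradiction by showing that, eventually,
\begin{equation}\label{eq:diff}
\frac{W(u)-W(0)}2=\int_\R\log\frac{\jb{x-u}}{\jb{x}}\,w(x)\,dx>0.
\end{equation}
The logarithm is negative only if $|x-u|<|x|$. In that case $|x|\ge|u|/2$, and its modulus is at most $\log(1+|u|/|x-u|)$.

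\emph{Case 1: $\tau=-\infty$.}
The negative part comes from $x<u/2$, where $w_0\le t^m|x|^{-2m}$. It is at most $Ct^m|u|^{1-2m}\le Ct^{1-m}$.
The interval $[0,t]$ contributes at least $ct^{1-m}\log(|u|/(2t))$. This gives \eqref{eq:diff}.

\emph{Case 2: $\tau$ is finite and $m\ge1$.}
Let $Z(a)\coloneqq\int_{-a}^a\jb{x}^{-m}dx$.
The interval $|x|\le|u|^{1/2}$ contributes at least $cZ(|u|^{1/2})\log|u|$.
On $|x-t|\le|u|/2$ we have $|x-u|\ge|u|/2$, because $t-u\ge|u|$. By \eqref{eq:w}, the negative part there is at most $CZ(|u|)$.
By \eqref{eq:w} and the Cauchy--Schwarz inequality, the remaining negative part is at most $C|u|^{1/2}|u|^{1/2-m}\le C$.
Since $Z(|u|)\le CZ(|u|^{1/2})$ for $m\ge1$, \eqref{eq:diff} follows.

\emph{Case 3: $\tau$ is finite and $m<1$.}
Substitute $x=uy$. The integral in \eqref{eq:diff}, multiplied by $|u|^{m-1}$, converges to
\[ \Psi(\tau)\coloneqq\int_\R\log|1-1/y|\;|y|^{-m}|1-\tau y|^{-m}dy. \]
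Indeed, the rescaled integrand is bounded by $C\bigl|\log|1-1/y|\bigr|\,|y|^{-m}|1-uy/t|^{-m}$.
For $\epsilon\le1/4$, the set $|1-uy/t|\le\epsilon$ contributes $O(\epsilon^{1-m})$ uniformly along the sequence, and dominated convergence applies on its complement.

We show that $\Psi(\tau)>0$.
The logarithm is odd under $y\mapsto1-y$ and positive for $y<1/2$.
If $\tau\le0$, the weight is larger at $y<1/2$ than at $1-y$, so $\Psi(\tau)>0$.
If $0<\tau\le1/2$, then $\Psi(\tau)=\tau^{m-1}\int_\R\psi$, where
\[ \psi(x)\coloneqq|x|^{-m}|1-x|^{-m}\log|1-\tau/x|. \]
With principal branches, $z^{-m}(1-z)^{-m}\log(1-\tau/z)$ is holomorphic in the upper half-plane.
It is $O(|z|^{-1-2m})$ at infinity, and its integrals over small semicircles about $0$, $\tau$ and $1$ tend to zero.
So its boundary values have integral zero.
Taking real parts gives $\int_0^1\psi+\cos(\pi m)\int_{\R\setminus[0,1]}\psi=0$.
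Pairing $x>1$ with $1-x$, we conclude that
\[ \int_\R\psi=(1-\cos\pi m)\int_1^\infty\bigl(x(x-1)\bigr)^{-m}\log\Bigl(1+\frac{\tau(1-\tau)}{x(x-1)}\Bigr)dx>0. \qedhere \]
\end{proof}

Let $Q$ have Lebesgue density proportional to $w$, and let $\mu\coloneqq(m+b/L)/2>0$.
Then $dQ/d\nu$ is proportional to $\exp\bigl(\lambda\rho'(x-t)+\mu(\rho(x-s)-\rho(x-t))\bigr)$.
By Lemma \ref{lem:global}, Lemma \ref{lem:verify} applies with $\zeta=\mu\rho(s-t)\delta_s$, so $Q=Q_t$.
Hence $s$ is the only rival, $\eta(t)=1/2$, and
\[ e^{-J(t)}=c_mt^{-m}\int_\R w\,dx\sim c_mt^{-m}\int_\R w_0\,dx=B(t). \]
With \eqref{eq:B}, this gives the stated expansions of $J$.

Suppose that $J'(t)=0$ for some large $t$.
Then $W'(0)=0$ by Theorem \ref{thm:rate}, so $s=0$ by Lemma \ref{lem:global}. The identity
\[ 0=\int_\R w'(x)\,dx=mW'(0)-\mu W'(s)+\mu W'(t)+\lambda W''(t) \]
forces $\lambda=0$.
Then $w(x)=t^m\jb{x}^{2\mu-2m}\jb{x-t}^{-2\mu}>w(-x)$ for all $x>0$, so $W'(0)<0$. This is a contradiction.
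As $J'$ is continuous and $J(t)\to\infty$, it follows that $J'(t)>0$ for all large $t$.
So \eqref{eq:tail} applies for all large $r$, and (ii) is proved.

\begin{Rem}
(i) The saddlepoint exponent $-\min_\lambda\Lambda(\lambda,t)$ tends to $0$ as $t\to\infty$, whereas $J(t)\to\infty$.
Indeed, $\Lambda(0,t)=0$, and $\Lambda\ge0$ for $\lambda\le0$ by Jensen's inequality and \eqref{eq:H}.
For $0\le\lambda\le\sqrt t$ the interval $|x|\le t/2$ gives $\Lambda\ge-o(1)$, and for $\lambda\ge\sqrt t$ the interval $[t+1,t+2]$ gives $\Lambda>0$.

\noindent(ii) Bahadur's bound at distance $r$ is $K(\nu_r|\nu)$, which is asymptotic to $2m\log r$ as $r\to\infty$.
So the efficiency $J(r)/K(\nu_r|\nu)$, which tends to $1$ as $r\to0$, tends to $\min\{1/2,\,1-1/(2m)\}$ as $r\to\infty$.
\end{Rem}

\section{Proof of Theorem \ref{thm:fixed}}\label{sec:fixed}

For the upper bound we compare the likelihood at two observations, one close to $\mle$ and one of smallest modulus.
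This leaves a sum of $n-2$ independent terms, which we estimate on a logarithmic grid.
For the lower bound we exhibit samples consisting of two clusters.

Let $N\coloneqq n-2$ and $\Pi(s)\coloneqq\prod_{i=1}^n\jb{X_i-s}$, so that $\mle$ minimizes $\Pi$.
Since $p_n$ is even, it is enough to consider $P(\mle>r)$.

\subsection{Upper bound}
We have $S_n''(\mle)\ge0$, and $\rho''(x)<0$ for $|x|>1$. So $|X_j-\mle|\le1$ for some $j$.
Let $X_i$ have the smallest modulus among the other observations.
Then $\Pi(X_j)\le C\,\Pi(\mle)\le C\,\Pi(X_i)$.
Cancel the common factor $\jb{X_i-X_j}$ and use $\jb{X_l-X_i}\le2\jb{X_l}$ to get
\[ \prod_{l\ne i,j}\jb{X_l-X_j}\le C\prod_{l\ne i,j}\jb{X_l}. \]
With $Y(x)\coloneqq\log(\jb{x}/\jb{x-t})$, a union bound over $(i,j)$ yields
\begin{equation}\label{eq:upper}
P(\mle>r)\le C\int_{r-1}^\infty t^{-2m}F(t)\,dt,\qquad F(t)\coloneqq P\Bigl(\sum_{l=1}^NY(X_l)\ge-C\Bigr).
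\end{equation}

\begin{Lem}\label{lem:F}
For large $t$,
\[ F(t)\le C\begin{cases}t^{-(2m-1)N},&m<1,\\ t^{-N}(\log t)^{N-1},&m=1,\\ t^{-mN},&m>1,\\ t^{1-m(N+1)}(\log t)^{(N-1)/2},&m>1,\ N\text{ odd}.\end{cases} \]
\end{Lem}

\begin{proof}
In this proof let $L\coloneqq\lceil\log t\rceil$.
Assign to $x$ the sign $\varepsilon=1$ if $x>t/2$, and $\varepsilon=-1$ otherwise.
Since $0\le\varepsilon Y(x)\le L+1$, we can also assign to $x$ an integer $a\in[0,L]$ with $|Y(x)-\varepsilon(L-a)|\le1$.

On the cell $(-1,a)$ we have $\jb{x}\ge ce^a$, so its probability is at most $Ce^{(1-2m)a}$.
On the cell $(1,a)$, either $x\le2t$ and $|x-t|\le Ce^a$, or $x>2t$ and $a\ge L-2$. So its probability is at most $Ct^{-2m}e^a$.
Both bounds are of order $t^{-m}e^{-m\varepsilon(L-a)}e^{(1-m)a}$.
With the integer $\Delta\coloneqq\sum_l\varepsilon_l(L-a_l)$, we obtain
\[ F(t)\le Ct^{-mN}\sum_{(\varepsilon_l,a_l)_{l\le N}:\ \Delta\ge-C}e^{-m\Delta}\,e^{(1-m)\sum_la_l}. \]
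Bounding $e^{-m\Delta}$ by a constant shows that the sum is $O(t^{(1-m)N})$ if $m<1$, and $O(1)$ if $m>1$.
If $m=1$, it is $O(L^{N-1})$, because each value of $\Delta$ is taken $O(L^{N-1})$ times.

Now let $m>1$ and $N=2k-1$.
Let $D\coloneqq|\sum_l\varepsilon_l|$, which is odd, and let $a_*$ be the sum of those $a_l$ whose sign is in the minority.
Then $\sum_la_l\ge DL+2a_*-|\Delta|$, so the summand is at most
\[ Ce^{-\Delta}\,t^{-(m-1)D}e^{-2(m-1)a_*}. \]
The terms with $D\ge3$ add up to $O(t^{-3(m-1)}L^N)$.
If $D=1$, the majority has $k$ members. Once the signs, $\Delta$ and the minority values are given, there are $O(L^{k-1})$ choices for the majority values.
So the whole sum is $O(t^{1-m}L^{k-1})$.
\end{proof}

Inserting Lemma \ref{lem:F} into \eqref{eq:upper} gives the upper bound in all four cases.

\subsection{Lower bound}
Let $p,q\ge0$ with $p+q=N$. Consider samples of the form
\[ x_0,\ x_1,\dots,x_p,\ \ t,\ t+z_1,\dots,t+z_q, \]
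where $|x_0|\le1$, $t\in[4r,5r]$, $z_l\in[0,r]$, and $x_1,\dots,x_p\in[2,r]$ satisfy $x_{l+1}\ge2x_l$.

\begin{Lem}\label{lem:lower}
There is $c_0>0$ such that, for $r\ge1$, such a sample has $\mle>r$ whenever
\begin{equation}\label{eq:win}
\prod_{l=1}^q\jb{z_l}\le c_0\,r^{q-p}\prod_{l=1}^px_l.
\end{equation}
\end{Lem}

\begin{proof}
Let $s\le r$, and let $x_j$ be a point nearest to $s$ among $x_0,\dots,x_p$.
For $l\ne j$ we have $|x_l-s|\ge|x_l-x_j|/2\ge\max\{x_l,x_j\}/4$.
Each of the other $q+1$ observations is at distance at least $r$ from $s$.
Hence $\Pi(s)\ge4^{-p}r^{q+1}\prod_{l=1}^px_l$.
On the other hand, $\Pi(t)\le Cr^{p+1}\prod_l\jb{z_l}$.
For small $c_0$, \eqref{eq:win} therefore implies $\Pi(t)<\inf_{s\le r}\Pi(s)$.
\end{proof}

The conditions on $x_0$ and $t$ have probability of order $r^{1-2m}$. Given $t$, each $z_l$ has density of order $r^{-2m}$ on $[0,r]$.
In each case below \eqref{eq:win} holds for large $r$, where $T$ is a sufficiently large constant.

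If $m<1$, take $p=0$, $q=N$ and $z_l\in[0,r/T]$. The probability is of order $r^{(1-2m)(n-1)}$.

If $m>1$ and $n=2k$, take $p=q=k-1\ge1$, $z_l\in[0,1]$ and $x_l\in[4^lT,2\cdot4^lT]$.
The probability is of order $r^{1-2mk}=r^{1-mn}$.

If $m>1$ and $n=2k+1$, take $p=k-1$, $q=k$, $x_l\in[4^l,2\cdot4^l]$, and $z_l\ge1$ with $\prod_lz_l\le r/T$.
This set of $z$ has volume of order $r(\log r)^{k-1}$.
So the probability is of order $r^{2-m(n+1)}(\log r)^{(n-3)/2}$.
The same choice covers $m=1$, $n=3$.

If $m=1$ and $n\ge4$, take $p=1$, $q=N-1$, $z_l\in[r^{1-1/N},r^{1-1/(2N)}]$ and $x_1\in[x_*,2x_*]$, where $x_*\coloneqq Tr\prod_l(z_l/r)$.
For large $r$ we have $2\le x_*\le r/2$, and the condition on $x_1$ has probability of order $1/x_*$.
The total probability is of order
\[ r^{-1}\,r^{-2q}\,r^{q-1}\prod_{l=1}^q\int\frac{dz_l}{z_l}\asymp r^{1-n}(\log r)^{n-3}. \]

These bounds match the upper bounds. The criterion for moments follows by integrating the tail, since $\beta_{m,n}\ge0$.
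Theorem \ref{thm:fixed} is proved.

\begin{Rem}
(i) Since $p_n$ is even, $\mle$ is unbiased whenever $n\ge3$ and $\alpha_{m,n}>1$. For $n\ge3$ this confirms the expectation stated in \cite[Remark 7.1 (ii)]{Okamura}.
In the Cauchy case, the variance is infinite for $n=3$ and finite for all $n\ge4$.

\noindent(ii) For $m=0.6$ and $n=10$, the simulations in \cite[Section 8.1]{Okamura} suggest a tail of order at least $r^{-1}$, and hence that $\mle$ is not integrable.
Theorem \ref{thm:fixed} gives $\alpha_{m,n}=1.8$, so the global maximizer is integrable.
A possible reason for the discrepancy is that those simulations use a local optimizer started at the sample median, whose tail exponent in this case is $5(2m-1)=1$.
\end{Rem}

\end{document}
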